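# Exact Kronecker covariance updates for statistical whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix Normal (MN) optimizer of Parshakova, Gower and Orenstein updates two Kronecker covariance factors by solving a nonconvex problem after each gradient. They prove that the solution is unique and that alternating minimization converges to it, with no rate. We solve this problem explicitly. For an $m\times n$ layer with $m\le n$, the solution comes from one singular value decomposition and one scalar equation, and $O(\log\log(m/\varepsilon))$ scalar steps give relative accuracy $\varepsilon$ on every input. The formula also gives a sharp global rate for alternating minimization, whose worst case is exactly $m/n$ per sweep. We then remove the Gaussian assumption. The solution has the same form for every orthogonally invariant noise model. For models that are separable in the singular values, we characterize when the critical point is unique. For the matrix Student model, we characterize when the global minimizer is unique.

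## 1 Introduction

Whitening a stochastic gradient requires a covariance estimate, which must be revised at every step. This paper shows that, for a Kronecker-factored covariance, the revision can be computed directly.

To describe one step, let $G\in\mathbb R^{m\times n}$ be the new gradient. We assume $2\le m\le n$, transposing if necessary. Let $M_0$ be the previous mean estimate and $\Sigma_0=C_0\otimes R_0$ the previous covariance estimate, with $R_0,C_0\succ0$. Fix a discount $\beta\in(0,1)$ and put
$$X=G-M_0,\qquad \Sigma'=\beta\Sigma_0+\beta(1-\beta)\operatorname{vec}(X)\operatorname{vec}(X)^\top .$$
The MN method of Parshakova, Gower and Orenstein (2026) defines the new factors by
$$\underset{R,C\succ0}{\text{minimize}}\quad f(C\otimes R),\qquad f(\Sigma)=\log|\Sigma|+\operatorname{tr}(\Sigma^{-1}\Sigma'). \tag{1}$$
Only the product matters, so we identify $(R,C)$ with $(\alpha R,C/\alpha)$ for $\alpha>0$. Statements about uniqueness and convergence refer to the representative with $\operatorname{tr}R=\operatorname{tr}C$.

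Proposition 5.1 of that paper states that (1) has a unique minimizer $\Sigma^\star=C^\star\otimes R^\star$, and that the two block minimizers are
$$\begin{aligned}\mathcal R(C)&=\tfrac{\beta}{n}\operatorname{tr}(C^{-1}C_0)R_0+\tfrac{\beta(1-\beta)}{n}XC^{-1}X^\top,\\ \mathcal C(R)&=\tfrac{\beta}{m}\operatorname{tr}(R^{-1}R_0)C_0+\tfrac{\beta(1-\beta)}{m}X^\top R^{-1}X.\end{aligned}\tag{2}$$
It also states that the *sweeps* $R^{(k)}=\mathcal R(C^{(k-1)})$, $C^{(k)}=\mathcal C(R^{(k)})$ converge to the minimizer from any $C^{(0)}\succ0$. We strengthen this result in three ways.

In Section 2 we give a formula for the minimizer. Evaluating it takes one singular value decomposition (SVD) and a few scalar steps, whose number does not depend on $G$, $\beta$ or the previous estimates.

In Section 3 we use the formula to find the rate of the sweeps. The bound holds from every initialization, and on every input it is sharp up to a factor $(1-1/m)(1-1/n)$. It shows when a single sweep, as used in MN, is accurate.

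In Section 4 we turn to non-Gaussian gradient models, which Parshakova et al. raise as an open direction. The mean and covariance no longer decouple, but the same SVD still describes the solution, and a scalar test decides uniqueness.

**Background.** The closest explicit solution is due to Allen and Tibshirani (2010, Theorem 1). They fit a Matrix Normal model to one matrix, with separate squared Frobenius penalties on the two precision factors, and express the answer through the SVD of the data. Their equations decouple across singular values, whereas the penalty in (1) couples all of them. The sweeps (2) are an instance of the flip-flop algorithm (Dutilleul, 1999), or operator Sinkhorn iteration (Gurvits, 2004), and are closely related to KL-Shampoo (Lin et al., 2026). Appendix A discusses earlier rates and the origins of our tools.

## 2 An exact solution of the Matrix Normal update

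### 2.1 Computing the covariance factors

Whiten the residual with the previous factors and take a full SVD,
$$Z=R_0^{-1/2}XC_0^{-1/2}=USV^\top,$$
with singular values $s_1\ge\dots\ge s_m\ge0$. We call $(F,H)=(R_0^{1/2}U,\,C_0^{1/2}V)$ a *frame*. It satisfies
$$R_0=FF^\top,\qquad C_0=HH^\top,\qquad X=FSH^\top. \tag{3}$$
The symbol $\operatorname{diag}$ denotes a square or rectangular diagonal matrix, as the context requires.

Put $a_i=(1-\beta)s_i^2$. For $x\ge0$, the equation $w=x(n-w)(m-w)$ has exactly one root in $[0,m)$. This root increases with $x$ and equals
$$w(x)=\frac{2mnx}{1+(m+n)x+\sqrt{1+2(m+n)x+(n-m)^2x^2}}. \tag{4}$$

**Proposition 2.1 (Explicit solution).** The equation
$$\tau=T(\tau),\qquad T(\tau):=\sum_{i=1}^m\bigl(n-w(a_i/\tau)\bigr), \tag{5}$$
has exactly one solution $\tau>0$. Put $w_i=w(a_i/\tau)$ for $i\le m$ and $w_j=0$ for $m<j\le n$. The minimizer of (1) is
$$R^\star=F\operatorname{diag}\Bigl(\frac{\beta\tau}{n-w_i}\Bigr)F^\top,\qquad C^\star=H\operatorname{diag}\Bigl(\frac1{m-w_j}\Bigr)H^\top. \tag{6}$$

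The proofs are in Appendices B–D.

### 2.2 Algorithm

We measure relative error by the Thompson distance
$$d(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_2 .$$
Thus $d(A,B)\le\varepsilon$ means $e^{-\varepsilon}B\preceq A\preceq e^{\varepsilon}B$. Define
$$h(w)=\Bigl(\frac1w+\frac1{n-w}+\frac1{m-w}\Bigr)^{-1},\qquad h(0)=0 .$$

**Algorithm 1 (Exact MN factor update).** The input is $X,R_0,C_0,\beta$ and $\varepsilon\in(0,\frac12]$. In each step, $w_i$ stands for $w(a_ie^{-u})$.

1. Compute a frame and $a_1,\dots,a_m$.
2. Set $u\gets\log\bigl(m(n-m)+m^2/(1+a_m)\bigr)$.
3. Repeat $\lceil\log_2(1+2\log m)\rceil$ times: $u\gets\log T(e^u)$.
4. Repeat $\lceil\log_2\log_2(1/\varepsilon)\rceil$ times:
$$u\gets u-\frac{u-\log T(e^u)}{1-\sum_ih(w_i)/T(e^u)} .$$
5. Return the factors (6) with $\tau=e^u$, rescaled to have equal traces.

**Proposition 2.2 (Accuracy on every input).** The product $\Sigma$ returned by Algorithm 1 satisfies $d(\Sigma,\Sigma^\star)\le\varepsilon$.

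Each scalar step costs $O(m)$ operations. Eleven steps suffice for $\varepsilon=2^{-64}$ whenever $m\le10^6$. The matrix operations occur once and cost $O(n^3)$, the same order as one dense sweep.

**Relation to KL-Shampoo.** One sweep from $C_0$ gives $R^{(1)}=\beta F\operatorname{diag}(1+a_i/n)F^\top$. Like the KL-Shampoo update, this is affine in the squared singular values. The exact update saturates. For $m<n$, the extreme eigenvalues of $R_0^{-1}R^\star$ have ratio below $n/(n-m)$, however large the gradient is.

**Relation to Muon.** After the exact update, the whitened residual $(R^\star)^{-1/2}X(C^\star)^{-1/2}$ has singular values $\sqrt{w_i/(\beta(1-\beta))}$. Since $w_i<m$, large singular values are flattened towards a common level. Eschenhagen et al. (2026) give a related link between KL-Shampoo and spectral descent.

## 3 The rate of alternating minimization

For a single factor we use the scale-invariant error
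$$\delta(A,B)=\frac{\lambda_{\max}(B^{-1}A)}{\lambda_{\min}(B^{-1}A)}-1 .$$
Write $\delta_k=\delta(C^{(k)},C^\star)$ and $\Sigma^{(k)}=C^{(k)}\otimes R^{(k)}$.

**Proposition 3.1 (Sharp global rate).** With $w_1$ as in Proposition 2.1, let $\rho=w_1^2/(mn)$.

(i) *Contraction.* For every $C^{(0)}\succ0$ and $k\ge1$,
$$\delta_k\le\rho\,\delta_{k-1},\qquad d(\Sigma^{(k)},\Sigma^\star)\le\frac{2w_1}{n}\rho^{k-1}\delta_0. \tag{7}$$
Moreover,
$$\rho\le\frac mn\Bigl(\frac{a_1}{a_1+m}\Bigr)^2<\frac mn. \tag{8}$$

(ii) *Warm start.* If $C^{(0)}=C_0$, then
$$d(\Sigma^{(k)},\Sigma^\star)\le\frac{2(1-\beta)^2s_1^4}{mn}\,\rho^{k-1}.$$

(iii) *Sharpness.* On every input, a constant that can replace $\rho$ in the first inequality of (7) is at least $(1-\frac1m)(1-\frac1n)\rho$. It is at least $\rho$ if $s_1=s_2$. The supremum of the best constant over all gradients is $m/n$.

(iv) *Square layers.* Suppose $m=n$, $X$ has rank one and $C^{(0)}=C_0$. Then $d(\Sigma^{(k)},\Sigma^\star)\le\frac13$ requires
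$$k\ge\frac{\sqrt{(1-\beta)(n-1)}}{2n}\,s_1-1 .$$

If $s_1=O(\sqrt n)$ and $n/m$ is bounded, part (ii) bounds the error of one sweep by $O((1-\beta)^2)$, uniformly in the dimension. Part (iv) shows that an outlying gradient can require a number of sweeps proportional to its size. The number of steps in Algorithm 1 is unaffected.

**Relation to Hilbert metric bounds.** The standard global analysis bounds the contraction of $\log(1+\delta)$ by a product of two Birkhoff coefficients. When $s_1=s_2$, that product is at least $(a_1/(a_1+2))^2$; see Appendix A. For example, take $m=768$, $n=2048$, $\beta=0.925$ and $s_1=s_2=\sqrt m+\sqrt n$. The Birkhoff product exceeds $0.99$, while (8) gives $\rho<0.044$.

## 4 Heavy-tailed models of the gradients

### 4.1 Optimization problem

Suppose $G=M+R^{1/2}NC^{1/2}$, where $N$ has density proportional to $e^{-\ell(N)/2}$. We assume that $\ell:\mathbb R^{m\times n}\to\mathbb R$ is *orthogonally invariant*, meaning $\ell(O_1NO_2)=\ell(N)$ for orthogonal $O_1,O_2$. This includes elliptical and matrix Student distributions.

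We keep the Gaussian KL regularizer of Parshakova et al. and change only the likelihood. Up to constants, the regularized negative log-likelihood becomes
$$\begin{aligned}\mathcal L(M,R,C)={}&\log|C\otimes R|+\beta\operatorname{tr}(R^{-1}R_0)\operatorname{tr}(C^{-1}C_0)\\&+\beta\|R^{-1/2}(M-M_0)C^{-1/2}\|_F^2+(1-\beta)\,\ell\bigl(R^{-1/2}(G-M)C^{-1/2}\bigr).\end{aligned}\tag{9}$$
For $\ell=\|\cdot\|_F^2$, the best mean is the momentum $M_0+(1-\beta)X$, and substituting it gives (1). In general the best mean depends on the factors.

**Proposition 4.1 (Form of the solution).** Let $(M,R,C)$ be a local minimizer of $\mathcal L$, or a critical point if $\ell$ is differentiable. Then there are a frame $(F,H)$ and real numbers $\mu_i$ and $w_i<m$, for $i\le m$, with the following property. With $\tau=mn-\sum_iw_i$ and $w_j=0$ for $j>m$, the factors are given by (6), and
$$M=M_0+F\operatorname{diag}(\mu_i)H^\top,\qquad \tau w_i=\mu_is_i(n-w_i)(m-w_i). \tag{10}$$
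If $\ell$ is continuous and bounded below, a global minimizer exists.

The statement about local minimizers needs neither convexity nor smoothness.

### 4.2 A criterion for uniqueness

Now let $\ell(N)=\sum_{i=1}^m\psi(\sigma_i(N)^2)$, where $\psi\in C^1[0,\infty)$ is nondecreasing. For $e\ge0$, define
$$v(e)=\tfrac{1-\beta}{\beta}\,\psi'(e^2/\beta),\qquad t(e)=(1+v(e))e,\qquad \omega(e)=t(e)\,(t(e)-e).$$
On the set $\mathcal D=\{e\ge0:\omega(e)<m\}$, put
$$\Lambda(e)=\frac{t(e)^2}{(n-\omega(e))(m-\omega(e))}. \tag{11}$$

**Proposition 4.2 (Unique critical point).** The function $\mathcal L$ has exactly one critical point for every $G$ if and only if $\Lambda$ is strictly increasing on $\mathcal D$. In that case the following hold.

(i) *Solution.* The equation
$$\tau=\sum_{i=1}^m\bigl(n-\omega(e_i)\bigr),\qquad\text{where }\ \Lambda(e_i)=s_i^2/\tau, \tag{12}$$
has exactly one solution $\tau>0$. The unique global minimizer is given by (6) and (10) with
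$$w_i=\omega(e_i),\qquad \mu_i=\frac{v(e_i)}{1+v(e_i)}\,s_i .$$

(ii) *Alternating minimization.* Exact minimization alternately over $(M,R)$ and $(M,C)$ converges to this minimizer from every initialization.

The criterion holds for every $\beta$ when $\sigma\mapsto\psi(\sigma^2)$ is convex, as for the Gaussian and Huber losses. Indeed, $ev(e)$ is then nondecreasing, so $t$ increases strictly and $\omega$ does not decrease.

### 4.3 The matrix Student model

The matrix Student distribution with $\nu>0$ degrees of freedom and scale $\theta>0$ has $\psi(x)=\kappa\log(1+x/\theta)$, where $\kappa=\nu+m+n-1$ (Gupta and Nagar, 1999). Put $b=\beta\theta$ and $c=(1-\beta)\kappa$. Then
$$v=\frac{c}{b+e^2},\qquad \omega=(1+v)(c-bv),\qquad \Lambda=\frac{1+v}{v}\cdot\frac{\omega}{(n-\omega)(m-\omega)}. \tag{13}$$

**Proposition 4.3 (Unique minimizer for Student noise).** In this model, $\mathcal L$ has a unique global minimizer for every $G$ if and only if the rational function $\Lambda$ is strictly increasing on $\mathcal D$. In particular:

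(i) The minimizer is always unique if $c\le b$ or $c\ge m$.

(ii) Some gradient has several global minimizers if $b<c<m\le(b+c)^2/(4b)$.

The scale $\theta=\kappa$ makes $\ell$ agree with the Gaussian loss to second order at zero. With this scale, (i) covers every $\beta\ge\frac12$, every $\nu>0$ and all dimensions. The scale $\theta=\nu$ behaves differently: (ii) applies to $\nu=5$, $\beta=0.925$ and a $768\times2048$ layer.

**Relation to momentum.** Gaussian momentum accepts the fraction $1-\beta$ of every singular component of the whitened residual. The Student update accepts the fraction $c/(b+c+e_i^2)$, which under the criterion is smaller for larger $s_i$.

## 5 Conclusions, limitations and future work

The MN covariance update reduces to one SVD and one well-conditioned scalar equation. This gives a direct algorithm and the sharp rate of the original iteration, and the reduction extends to heavy-tailed noise.

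Our results concern one update in exact arithmetic, and we have run no training experiments. Parshakova et al. avoid SVDs because they are slow on GPUs, so Algorithm 1 need not save wall-clock time. The explicit solution requires full factors and does not cover their MND or MN-Muon methods. When the criterion of Proposition 4.2 fails, (12) still describes all critical points, but we do not give an efficient way to select the best one.

## References

- G. I. Allen and R. Tibshirani (2010). Transposable regularized covariance models with an application to missing data imputation. *Ann. Appl. Stat.* 4, 764–790.
- G. Birkhoff (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85.
- P. Dutilleul (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64.
- C. Eckart and G. Young (1939). A principal axis transformation for non-Hermitian matrices. *Bull. Amer. Math. Soc.* 45.
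- R. Eschenhagen, A. Cai, T.-H. Lee and H.-J. M. Shi (2026). Clarifying Shampoo. arXiv:2602.09314.
- C. Franks, R. Oliveira, A. Ramachandran and M. Walter (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
- T. T. Georgiou and M. Pavon (2015). Positive contraction mappings for classical and quantum Schrödinger systems. *J. Math. Phys.* 56.
- G. H. Golub (1973). Some modified matrix eigenvalue problems. *SIAM Rev.* 15.
- A. K. Gupta and D. K. Nagar (1999). *Matrix Variate Distributions.* Chapman & Hall/CRC.
- L. Gurvits (2004). Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69.
- P. Hoff, A. McCormack and A. R. Zhang (2022). Core shrinkage covariance estimation for matrix-variate data. arXiv:2207.12484.
- P. A. Knight (2008). The Sinkhorn–Knopp algorithm: convergence and applications. *SIAM J. Matrix Anal. Appl.* 30.
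- T. C. Kwok, L. C. Lau and A. Ramachandran (2019). Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213.
- W. Lin et al. (2026). Understanding and improving Shampoo and SOAP via Kullback–Leibler minimization.
- T. Parshakova, R. M. Gower and P. Orenstein (2026). Stochastic optimization methods through statistical whitening. arXiv:2610.24839.
- I. Soloveychik and D. Trushin (2015). Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. arXiv:1512.00336.
- T. Soma and A. Uschmajew (2024). Accelerating operator Sinkhorn iteration with overrelaxation. arXiv:2410.14104.
- Y. Sun, P. Babu and D. P. Palomar (2014). Regularized Tyler's scatter estimator: existence, uniqueness, and algorithms. arXiv:1407.3079.
- S. S. Wagner (1970). The maximum-likelihood estimate for contingency tables with zero diagonal. *J. Amer. Statist. Assoc.* 65.
- A. Wiesel (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60.
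- M. Yi and D. Tyler (2026). Robust regularized covariance matrix estimation: well-posedness and convergent algorithm. arXiv:2603.27487.

## A Extended background

**Explicit solutions.** Whitening by the previous factors uses the equivariance of the Kronecker projection (Hoff et al., 2022). Working in the singular vectors of a single observation follows Allen and Tibshirani (2010). In a frame, the remaining equations scale an all-ones matrix plus a diagonal matrix. Similar systems are classical for contingency tables with a zero diagonal (Wagner, 1970). Equation (5) plays the role of the secular equation for a rank-one eigenvalue update (Golub, 1973).

**Convergence rates.** Kwok et al. (2019) prove linear convergence of a gradient flow for nearly balanced inputs with a spectral gap. Franks et al. (2021) analyze flip-flop given sufficiently many Gaussian samples. Proposition 3.1 assumes neither, and uses the special form of $\Sigma'$ instead. The linearization used for part (iii) is standard for matrix scaling (Knight, 2008).

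Birkhoff (1957) showed that a positive linear map whose image has Hilbert diameter $\Delta$ has contraction coefficient $\tanh(\Delta/4)$. Georgiou and Pavon (2015) and Soma and Uschmajew (2024) apply this to operator scaling. In a frame, the linear map in the row update is proportional to $Y\mapsto\operatorname{tr}(Y)I+(1-\beta)SYS^\top$. The images of the first two coordinate projectors have Hilbert distance $\log((1+a_1)(1+a_2))$. For $a_1=a_2$ its coefficient is therefore at least $a_1/(a_1+2)$, and the same holds for the column update. Our proof instead adapts Doeblin's minorization argument for Markov chains, in coordinates supplied by the exact solution.

**Robust estimation.** Uniqueness results for robust scatter estimates include Wiesel (2012), Sun et al. (2014), Soloveychik and Trushin (2015), and Yi and Tyler (2026). Problem (9) also has a free mean, regularized in the metric being estimated. Proposition 4.3(ii) shows that uniqueness can then fail.

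## B Derivations and proofs of Section 2

### B.1 The scalar equation

**Lemma B.1.** The function $L(u)=\log T(e^u)$ satisfies $0\le L'\le\frac12$ and $|L''|\le\frac34$ on $\mathbb R$.

*Proof.* Let $w_i=w(a_ie^{-u})$. If $a_i>0$, differentiating
$$\log w_i-\log(n-w_i)-\log(m-w_i)=\log a_i-u$$
gives $dw_i/du=-h(w_i)$. This also holds if $a_i=0$, when $w_i\equiv0$.

For $0<w<m$, the ratios $h/w$, $h/(n-w)$ and $h/(m-w)$ are positive and sum to one. The second is at most the third. Hence
$$h(w)\le\tfrac12(n-w),\qquad h(w)\le m-w,\qquad |h'(w)|=\Bigl|\frac{h^2}{w^2}-\frac{h^2}{(n-w)^2}-\frac{h^2}{(m-w)^2}\Bigr|\le1. \tag{14}$$
Since $T=\sum_i(n-w_i)$, we get $L'=\sum_ih(w_i)/T\in[0,\frac12]$. Differentiating again gives $L''=-\sum_ih'(w_i)h(w_i)/T-(L')^2$, so $|L''|\le\frac12+\frac14$. ∎

### B.2 Proof of Proposition 2.1

By Lemma B.1, $g(u)=u-L(u)$ has derivative in $[\frac12,1]$. It therefore has exactly one zero $u^\star$, and $\tau=e^{u^\star}$ is the unique solution of (5). At this solution,
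$$\sum_{i=1}^m(n-w_i)=\sum_{j=1}^n(m-w_j)=\tau,\qquad \tau w_i=a_i(n-w_i)(m-w_i). \tag{15}$$
Let $(R,C)$ be the pair in (6). By (3) and (15), $\operatorname{tr}(C^{-1}C_0)=\tau$ and $\beta\operatorname{tr}(R^{-1}R_0)=1$. With $a_j=0$ for $j>m$, substitution into (2) gives
$$\mathcal R(C)=\frac\beta nF\operatorname{diag}\bigl(\tau+a_i(m-w_i)\bigr)F^\top=\frac\beta nF\operatorname{diag}\Bigl(\tau+\frac{\tau w_i}{n-w_i}\Bigr)F^\top=R,$$
$$\mathcal C(R)=\frac1mH\operatorname{diag}\Bigl(1+\frac{a_j(n-w_j)}{\tau}\Bigr)H^\top=\frac1mH\operatorname{diag}\Bigl(1+\frac{w_j}{m-w_j}\Bigr)H^\top=C.$$
The sweeps started at $C$ are thus constant. They converge to the minimizer by the result quoted in Section 1, so $(R,C)$ is that minimizer. ∎

Proposition 4.2 with $\psi(x)=x$ gives a second proof, independent of the quoted result.

### B.3 Proof of Proposition 2.2

*Step 1: The starting point.* Let $\tau_0=n-m+m/(1+a_m)$ and $\bar w=ma_m/(1+a_m)$. Then $\tau_0=n-\bar w$ and $\bar w=a_m(m-\bar w)$, so $w(a_m/\tau_0)=\bar w$. The largest of the $m$ terms of $T(\tau_0)$ therefore equals $\tau_0$, which gives $-\log m\le g(\log\tau_0)\le0$. Since $g'\ge\frac12$, we have $0\le u^\star-\log\tau_0\le2\log m$. The algorithm starts at $\log(m\tau_0)$, within $\log m$ of $u^\star$.

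*Step 2: The scalar steps.* Each iteration of line 3 at least halves $|u-u^\star|$, so afterwards this error is at most $\frac12$. Line 4 is Newton's method for $g$. By Taylor's theorem and Lemma B.1,
$$|u^+-u^\star|\le\frac{\sup|g''|}{2\inf g'}\,|u-u^\star|^2\le|u-u^\star|^2 .$$
After $j$ Newton steps the error is at most $2^{-2^j}$. The final error is thus at most $\varepsilon$.

*Step 3: The matrix error.* For every $u$, the output has the form $(H\otimes F)D(u)(H\otimes F)^\top$ with $D(u)$ diagonal. The logarithms of its diagonal entries are
$$\log\beta+u-\log(n-w_i)-\log(m-w_j).$$
Their derivatives are $1-h(w_i)/(n-w_i)-h(w_j)/(m-w_j)$, which lie in $[-\frac12,1]$ by (14). Hence $d(\Sigma,\Sigma^\star)\le|u-u^\star|\le\varepsilon$. ∎

## C Derivations and proofs of Section 3

### C.1 Proof of Proposition 3.1

*Step 1: Coordinates at the solution.* Put
$$F_\star=F\operatorname{diag}\bigl(\beta\tau/(n-w_i)\bigr)^{1/2},\qquad H_\star=H\operatorname{diag}(m-w_j)^{-1/2},$$
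and write $R=F_\star\tilde RF_\star^\top$ and $C=H_\star\tilde CH_\star^\top$. The solution becomes $(I,I)$, and $\delta$ is unchanged. By (15),
$$W:=\sqrt{\beta(1-\beta)}\,F_\star^{-1}XH_\star^{-\top}=\operatorname{diag}(\sqrt{w_i})\in\mathbb R^{m\times n}.$$
The updates (2) become $\tilde R=\Phi(\tilde C^{-1})$ and $\tilde C=\Psi(\tilde R^{-1})$, where
$$\begin{aligned}n\Phi(Y)&=\tau^{-1}\operatorname{tr}\bigl((mI-W^\top W)Y\bigr)(nI-WW^\top)+WYW^\top,\\ m\Psi(Y)&=\tau^{-1}\operatorname{tr}\bigl((nI-WW^\top)Y\bigr)(mI-W^\top W)+W^\top YW.\end{aligned}\tag{16}$$
Both $mI-W^\top W$ and $nI-WW^\top$ are positive definite with trace $\tau$. In particular, $\Phi(I)=I$ and $\Psi(I)=I$.

*Step 2: Contraction of the factors.* Let $Y\succ0$ have extreme eigenvalues $y_-\le y_+$. Then $y=\tau^{-1}\operatorname{tr}((mI-W^\top W)Y)$ lies in $[y_-,y_+]$, and
$$\Phi(Y)=yI+\tfrac1nW(Y-yI)W^\top .$$
With $r=w_1/n<1$, the spectrum of $\Phi(Y)$ lies in $[y-r(y-y_-),\,y+r(y_+-y)]$. This interval has length $r(y_+-y_-)$, and its left endpoint is at least $y_-$. Thus $\delta(\Phi(Y),I)\le(w_1/n)\delta(Y,I)$.

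The same argument gives the factor $w_1/m$ for $\Psi$. Inversion preserves $\delta(\cdot,I)$, so
$$\delta(R^{(k)},R^\star)\le\frac{w_1}n\delta_{k-1},\qquad \delta_k\le\frac{w_1}m\delta(R^{(k)},R^\star). \tag{17}$$

*Step 3: The scale of the product.* For any factors, (2) gives $\operatorname{tr}((C\otimes R)^{-1}\Sigma')=m\operatorname{tr}(C^{-1}\mathcal C(R))$. Hence
$$\operatorname{tr}\bigl((\Sigma^{(k)})^{-1}\Sigma'\bigr)=mn=\operatorname{tr}\bigl((\Sigma^\star)^{-1}\Sigma'\bigr).$$
Since $\Sigma'\succ0$, neither $\Sigma^{(k)}\succ\Sigma^\star$ nor $\Sigma^{(k)}\prec\Sigma^\star$ is possible. So $1$ lies between the extreme eigenvalues of $(\Sigma^\star)^{-1}\Sigma^{(k)}$. Their ratio is $(1+\delta(R^{(k)},R^\star))(1+\delta_k)$. Taking logarithms gives
$$d(\Sigma^{(k)},\Sigma^\star)\le\delta(R^{(k)},R^\star)+\delta_k .$$
Together with (17), this proves (7).

*Step 4: Bounds in terms of the data.* By (15) and $\tau\ge m(n-w_1)$,
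$$\frac{w_1}{m-w_1}=\frac{a_1(n-w_1)}{\tau}\le\frac{a_1}m. \tag{18}$$
Thus $w_1\le ma_1/(m+a_1)$, which proves (8). The warm start has $\tilde C^{(0)}=\operatorname{diag}(m-w_j)$, so $\delta_0\le w_1/(m-w_1)\le a_1/m$. Substituting this and $w_1\le a_1$ into (7) proves (ii).

*Step 5: Sharpness.* The derivative of a sweep at $\tilde C=I$ is $\Psi\Phi$. Give the symmetric $p\times p$ matrices the inner product $\operatorname{tr}(AB)/p$. By (16), $\Psi$ is the adjoint of $\Phi$. Both preserve the identity, so both preserve trace zero.

Let $\rho_\infty$ be the squared norm of $\Phi$ on trace-zero matrices. It is an eigenvalue of $\Psi\Phi$, with a trace-zero eigenvector $Y$. Starting from $\tilde C^{(0)}=I+\epsilon Y$ gives $\delta_1/\delta_0\to\rho_\infty$ as $\epsilon\to0$. Every valid contraction constant is therefore at least $\rho_\infty$.

Let $\Pi_i$ be the projector onto coordinate $i$, in either dimension, and put $\chi=(1-\frac1m)(1-\frac1n)$. For $A=\Pi_1-I_m/m$ and $B=\Pi_1-I_n/n$ we have $\|A\|^2\|B\|^2=\chi/(mn)$. Using $\tau\le mn-w_1$,
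$$mn\langle A,\Phi(B)\rangle=\frac{(m-w_1)(n-w_1)}\tau+w_1-1\ge w_1\frac{(m-1)(n-1)}{mn-w_1}\ge\chi w_1 .$$
Hence $\rho_\infty\ge\chi\rho$.

If $s_1=s_2$, then (16) shows that $\Pi_1-\Pi_2$ is an eigenvector of $\Psi\Phi$ with eigenvalue $\rho$. If all the $s_i$ are equal, (18) is an equality, so $\rho\to m/n$ as $s_1\to\infty$. This proves (iii).

*Step 6: Square layers.* Under the assumptions of (iv), each factor is proportional, in the frame (3), to $\operatorname{diag}(y,1,\dots,1)$ for some $y>0$. Each half-sweep maps $y$ to $1+a_1/((n-1)y+1)$. In the variable $\xi=(n-1)y+1$, this map is
$$\xi\mapsto n+(n-1)a_1/\xi .$$
Applying it twice gives a value at most $n+\xi$. The warm start has $\xi_0=n$, so the column factors satisfy $\xi_k\le n(k+1)$.

By (6), both optimal factors have the same value $\xi^\star$. It is a fixed point of the map, so $\xi^\star\ge\sqrt{(n-1)a_1}$. If $d(\Sigma^{(k)},\Sigma^\star)\le\frac13$, then $1+\delta_k\le e^{2/3}<2$. This forces $y_k\ge y^\star/2$, and hence $\xi_k\ge\xi^\star/2$. Combining the three bounds on $\xi$ proves (iv). ∎

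## D Derivations and proofs of Section 4

### D.1 Proof of Proposition 4.1

*Step 1: A change of variables.* For invertible $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{n\times n}$, and any $E\in\mathbb R^{m\times n}$, put
$$R=\beta R_0^{1/2}(A^\top A)^{-1}R_0^{1/2},\qquad C=C_0^{1/2}(B^\top B)^{-1}C_0^{1/2},$$
$$M=G-R_0^{1/2}A^{-1}EB^{-\top}C_0^{1/2}.$$
This map is a surjective submersion. It is unchanged when $(A,B,E)$ is replaced by $(O_1A,O_2B,O_1EO_2^\top)$ with $O_1,O_2$ orthogonal. By orthogonal invariance, $\mathcal L=\log|\beta\Sigma_0|+J$, where
$$J=-n\log|A^\top A|-m\log|B^\top B|+\|A\|_F^2\|B\|_F^2+\|AZB^\top-E\|_F^2+(1-\beta)\ell(E/\sqrt\beta). \tag{19}$$
Local minimizers of $\mathcal L$ lift to local minimizers of $J$. For differentiable $\ell$, critical points correspond in both directions.

*Step 2: Stationarity in the factors.* For fixed $E$, the function $J$ is smooth in $(A,B)$, whatever $\ell$ is. Put $Y=AZB^\top$ and $K=Y-E$. Differentiating along $(I+\epsilon\Delta)A$ and $(I+\epsilon\Delta)B$, for arbitrary $\Delta$, shows that stationarity in $(A,B)$ is equivalent to
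$$KY^\top=nI-\|B\|_F^2AA^\top,\qquad Y^\top K=mI-\|A\|_F^2BB^\top. \tag{20}$$
In particular, $KY^\top$ and $Y^\top K$ are symmetric.

*Step 3: Simultaneous diagonalization.* Such a pair can be diagonalized simultaneously (Eckart and Young, 1939). To see this, rotate so that $Y$ is diagonal, with positive entries $t_1,\dots,t_r$ followed by zeros. The two symmetries force the off-diagonal blocks of $K$ to vanish. For $i,j\le r$ they give
$$K_{ij}t_j=K_{ji}t_i,\qquad t_iK_{ij}=t_jK_{ji}.$$
Adding these shows that the leading block of $K$ is symmetric. It then commutes with $\operatorname{diag}(t_1,\dots,t_r)$. Diagonalize these two together, and take an SVD of the trailing block of $K$. We may thus assume $Y=\operatorname{diag}(t_i)$ with $t_i\ge0$, and $E=\operatorname{diag}(e_i)$.

*Step 4: Reading off the solution.* Rescale $(A,B)$ reciprocally so that $\|A\|_F=1$. Put $\tau=\|B\|_F^2$ and $w_i=t_i(t_i-e_i)$. By (20),
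$$AA^\top=P=\operatorname{diag}(p_i),\quad p_i=\frac{n-w_i}\tau,\qquad BB^\top=Q=\operatorname{diag}(q_j),\quad q_j=m-w_j .$$
Positivity gives $w_i<m$, and $\operatorname{tr}P=1$ gives $\tau=mn-\sum_iw_i$.

Write $A=P^{1/2}U^\top$ and $B=Q^{1/2}V^\top$ with $U,V$ orthogonal. Then $U^\top ZV=P^{-1/2}YQ^{-1/2}$ is diagonal and nonnegative. After a permutation, $(U,V)$ therefore defines a frame, with
$$t_i^2=s_i^2p_iq_i. \tag{21}$$
The factors take the form (6). The mean takes the form (10) with $\mu_i=(t_i-e_i)/\sqrt{p_iq_i}$, and $w_i=\mu_is_ip_iq_i$ is the second identity in (10).

*Step 5: Existence.* Let $\ell$ be continuous and bounded below. We use the compactness argument of Parshakova et al. The first two terms of (9) equal $\log|\beta\Sigma_0|+\sum_j(\lambda_j-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\beta\Sigma^{-1}\Sigma_0$ and $\Sigma=C\otimes R$. On a sublevel set, the eigenvalues of $\Sigma$ thus stay in a compact subset of $(0,\infty)$.

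The same holds for the normalized factors, because $\operatorname{tr}R=\operatorname{tr}C=\sqrt{\operatorname{tr}\Sigma}$ and $\lambda_{\min}(R)\lambda_{\min}(C)=\lambda_{\min}(\Sigma)$. The third term of (9) then bounds $M$. Sublevel sets are therefore compact, with bounds independent of $G$, and a minimizer exists. ∎

### D.2 Proof of Proposition 4.2

*Step 1: All critical points.* The last term of (19) is $\operatorname{tr}\varphi(EE^\top)$, where $\varphi(x)=(1-\beta)\psi(x/\beta)$. It is $C^1$, with gradient $2\varphi'(EE^\top)E$. In the diagonal coordinates of Appendix D.1, stationarity in $E$ reads $t_i=(1+v(|e_i|))e_i$. Thus $e_i\ge0$, $t_i=t(e_i)$ and $w_i=\omega(e_i)<m$. Equation (21) becomes $\Lambda(e_i)=s_i^2/\tau$, and $\mu_i$ has the value stated in (i).

Conversely, take a frame and any $e_1,\dots,e_m\in\mathcal D$ solving (12). Define $A,B,E$ as in Step 4 of Appendix D.1. Then (21), (20) and stationarity in $E$ all hold. The critical points are therefore exactly the points obtained from a frame and a solution of (12).

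*Step 2: The function $\Lambda$.* Let $\mathcal D_0=[0,\bar e)$ be the component of $\mathcal D$ containing $0$. The function $\Lambda$ is continuous, vanishes only at $0$, and tends to infinity as $e\uparrow\bar e$. For the last claim, use $\omega\to m$ if $\bar e<\infty$, and $\Lambda(e)\ge e^2/(mn)$ otherwise.

Hence $\Lambda(\mathcal D_0)=[0,\infty)$. It follows that $\Lambda$ is strictly increasing on $\mathcal D$ if and only if it is injective there, and in that case $\mathcal D=\mathcal D_0$.

*Step 3: Sufficiency.* Suppose $\Lambda$ is strictly increasing. Then so is $t$ on $\mathcal D$. Otherwise, $e<\hat e$ and $t(\hat e)\le t(e)$ would give $\omega(\hat e)\le\omega(e)$, and so $\Lambda(\hat e)\le\Lambda(e)$.

Suppose $\hat\tau<\tau$ both solve (12), and mark the quantities belonging to $\hat\tau$ with hats. Then $\hat e_i\ge e_i$, so $\hat t_i\ge t_i$. If $s_i>0$, equation (21) gives
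$$\frac{n-\hat w_i}{n-w_i}\cdot\frac{m-\hat w_i}{m-w_i}\ge\frac{\hat\tau}\tau .$$
If $\hat w_i>w_i$, then $s_i>0$ and the first ratio is at least the second, so it is at least $\sqrt{\hat\tau/\tau}$. If $\hat w_i\le w_i$, this last bound is immediate. Summing over $i$ gives
$$\hat\tau=\sum_i(n-\hat w_i)\ge\sqrt{\hat\tau/\tau}\,\sum_i(n-w_i)=\sqrt{\hat\tau\tau}>\hat\tau,$$
a contradiction.

Thus $\tau$ is unique, and $w_i$ and $v(e_i)$ are functions of $s_i^2$. The resulting triple can be written using $Z$ and matrix functions of $ZZ^\top$ and $Z^\top Z$, so it does not depend on the frame. There is at most one critical point. A global minimizer exists by Proposition 4.1, which proves sufficiency and (i).

*Step 4: Necessity.* If the criterion fails, choose distinct $e_1,e_2\in\mathcal D$ with $\Lambda(e_1)=\Lambda(e_2)$. Then $\omega(e_1)\ne\omega(e_2)$. Indeed, equality would give $t(e_1)=t(e_2)>0$, and then $e_1=e_2$ because $e=t-\omega/t$.

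Put $e_i=0$ for $i\ge3$ and $\tau=\sum_i(n-\omega(e_i))$. Choose $G$ with $s_i^2=\tau\Lambda(e_i)$. Step 1 gives a critical point. Since $s_1=s_2$, exchanging $e_1$ and $e_2$ gives another, with the same objective value and a different covariance.

*Step 5: Alternating minimization.* Block minimizers exist by compactness of the sublevel sets. Let $(M_k,R_k,C_k)$ be the normalized iterate after $k$ rounds. Its objective value $\mathcal L_k$ decreases to a finite limit. For all $M,R,C$,
$$\mathcal L(M,R,C_k)\ge\mathcal L_{k+1},\qquad \mathcal L(M,R_k,C)\ge\mathcal L_k .$$
Passing to a subsequence shows that every limit point minimizes $\mathcal L$ over $(M,R)$ and over $(M,C)$. It is therefore the unique critical point. The iterates lie in a compact set, so they converge. ∎

### D.3 Proof of Proposition 4.3

*Step 1: The explicit conditions.* As $e$ increases, $v$ decreases from $c/b$ towards $0$. By (13), $\omega$ is a concave quadratic in $v$, with value $c$ at $v=0$ and derivative $c-b-2bv$.

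If $c\le b$, this derivative is negative for $v>0$. If $c\ge m$, concavity makes it negative wherever $\omega<m$. In both cases $\mathcal D$ is an interval on which $\omega$ increases with $e$, so $\Lambda$ is strictly increasing by (13).

Under the assumptions of (ii), $\omega$ reaches $(b+c)^2/(4b)\ge m$ at $v=(c-b)/(2b)$, and tends to $c<m$ as $e\to\infty$. Then $\mathcal D\ne\mathcal D_0$ and the criterion fails.

By Proposition 4.2, it remains to show that uniqueness of the global minimizer for every $G$ implies the criterion. Assume this uniqueness from now on.

*Step 2: A path of minimizers.* Take $Z=\operatorname{diag}(s,s,0,\dots,0)$ with $s\ge0$. By the exchange argument in Step 4 of Appendix D.2, the minimizer has $e_1=e_2=:e(s)$, and $e_i=0$ for $i\ge3$.

For bounded $s$, the optimal value is bounded above, so the minimizers stay in a compact set. Uniqueness then makes the minimizer continuous in $s$. Hence $e(s)=\sqrt\beta\,\|R^{-1/2}(G-M)C^{-1/2}\|_2$ is continuous. Since $e(0)=0$, it stays in $\mathcal D_0$. Since $\Lambda(e(s))=s^2/\tau\ge s^2/(mn)$ is unbounded, it takes every value in $\mathcal D_0$.

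*Step 3: Monotonicity on $\mathcal D_0$.* Fix $s>0$, and write $p,q,e,t,w$ for the common values at indices $1$ and $2$. Apart from $\operatorname{tr}P\operatorname{tr}Q$, each of these indices contributes
$$-n\log p-m\log q+(s\sqrt{pq}-e)^2+\varphi(e^2)$$
to $J$. Move index $1$ to $(p(1+\epsilon\xi),\,q(1+\epsilon\eta),\,e+\epsilon\zeta)$, and index $2$ likewise with $-\epsilon$. Both traces stay fixed. Minimality therefore makes the second derivative of the displayed expression nonnegative:
$$n\xi^2+m\eta^2+2\Bigl(\frac{t(\xi+\eta)}2-\zeta\Bigr)^2-\frac w2(\xi-\eta)^2+2(t'-1)\zeta^2\ge0 .$$
Here $t'=t'(e)$, and we used $\frac{d}{de}\varphi(e^2)=2(t(e)-e)$.

Put $\gamma=\frac1{n-w}+\frac1{m-w}$, and choose $\xi=y/(\gamma(n-w))$ and $\eta=y/(\gamma(m-w))$. The inequality becomes
$$\Bigl(\frac1\gamma+\frac{w+t^2}2\Bigr)y^2-2ty\zeta+2t'\zeta^2\ge0\qquad\text{for all }y,\zeta .$$
The determinant of this quadratic form is nonnegative. Since $t\omega'=t'(w+t^2)-t^2$, this says
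$$0\le\frac{2t'}\gamma+t\omega'=\frac t\gamma\,(\log\Lambda)'(e).$$
Thus $\Lambda$ is nondecreasing on $\mathcal D_0$. It is a nonconstant rational function, so it is strictly increasing there.

*Step 4: There is no other component.* Suppose $\mathcal D\ne\mathcal D_0$. Then $\bar e<\infty$, and $c<m$ by Step 1. Consequently $t(e(s))$ is bounded, and (21) gives $p_1q_1=p_2q_2=O(s^{-2})$ as $s\to\infty$. Dropping nonnegative terms from (19),
$$J\ge\sum_{i\le m}\sum_{j\le n}\bigl(p_iq_j-\log(p_iq_j)\bigr)\ge\sum_{i\le m}\bigl(p_iq_i-m\log(p_iq_i)\bigr)\ge4m\log s-O(1).$$
On the other hand, $(A,B,E)=(I,I,Z)$ has value
$$mn+2c\log(1+s^2/b)=4c\log s+O(1).$$
This contradicts minimality for large $s$. Hence $\mathcal D=\mathcal D_0$, and the criterion holds. ∎
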